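# Proving Convergence of Random Coordinate Descent for Perceptrons by One Open Set

Claude

*Autonomous unpublished manuscript*

***Abstract*—Li and Lin showed that random coordinate descent with sufficiently random directions minimizes the 0/1 loss of a perceptron with probability tending to one. Their proof adapts a general theorem on approximate minimization by random search. In this paper, we give a direct proof that relies on no convergence theorem. We fix one optimal perceptron and follow only the examples that it classifies correctly. The directions that increase all their margins form a nonempty open set, and one line search along any such direction is optimal, wherever it starts. The proof covers independent and adaptively chosen directions, and puts no restriction on the training set.**

## I. Introduction

The perceptron, which goes back to Rosenblatt [1], labels an input according to the side of a hyperplane on which it falls. When no hyperplane fits all the training examples, one may ask for a hyperplane with the least total weight of mistakes, that is, the least 0/1 loss.

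Li and Lin [2] approached this problem by *random coordinate descent* (RCD), which repeatedly draws a direction and minimizes the loss exactly along it. Their main result [2, Theorem 1] is that, for sufficiently random directions, the probability of holding a global minimizer tends to one.

Their proof is brief because it calls on the global search theorem of Solis and Wets [3]. However, that theorem concerns sampled points rather than lines, and it only brings the loss within $\varepsilon$ of its essential infimum. A complete argument along this route must therefore compare the line search with point sampling, identify the essential infimum with the minimum, and remove $\varepsilon$.

In this paper, we avoid that reduction. We write down one open set of directions, independent of the current iterate, any of which finishes the minimization in a single step. It only remains to wait for such a direction.

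Section II fixes the notation and reviews earlier arguments. Section III describes RCD and gives the whole proof. Section IV compares it with the earlier proof, and Section V concludes.

## II. Related Work

Consider examples $(\mathbf{x}_i,y_i)\in\mathbb{R}^{m+1}\times\{-1,1\}$ with sample weights $\varphi_i\ge 0$, for $i=1,\dots,N$. The zeroth coordinate of each $\mathbf{x}_i$ is $1$ and accounts for the bias. For $\mathbf{w}\in\mathbb{R}^{m+1}$, the margins and the 0/1 loss are

$$\rho_i(\mathbf{w})=y_i\langle\mathbf{w},\mathbf{x}_i\rangle,\qquad E(\mathbf{w})=\sum_{i=1}^N\varphi_i\,[\rho_i(\mathbf{w})\le 0]. \tag{1}$$

As in [2], a zero margin counts as a mistake. Since $E$ takes finitely many values, it attains a minimum on every nonempty set. We write $S$ for the unit sphere of $\mathbb{R}^{m+1}$, equipped with surface measure.

The principle that a random search succeeds by eventually sampling a good set is classical [4]. Solis and Wets [3] gave it a general form. Suppose that $f$ is measurable and bounded below on a measurable domain in Euclidean space, and that each new iterate is no worse than both the previous iterate and the newly sampled point. Suppose also that the sampling distributions $\mu_t$ satisfy $\prod_t(1-\mu_t(A))=0$ for every Borel subset $A$ of the domain with positive measure. Then, for each $\varepsilon>0$, the probability that the iterate has value below $\operatorname{ess\,inf}f+\varepsilon$ tends to one. Further convergence results of this type appear in [5], [6].

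The adaptation of this theorem in [2] is the only earlier proof of the RCD result that we know. In a separate one-step estimate [2, Theorem 2], which we neither use nor reprove, Li and Lin also consider the regions on which the predictions are constant, and the directions leading from the current iterate to a scaled ball in such a region. Cartis, Massart, and Otemissov [7] use a similar cone of directions for Lipschitz objectives. These are the closest geometric ideas to ours. Their sets of directions move with the current point, whereas ours is fixed in advance.

We claim no novelty for the probabilistic step below. For independent directions it is the product bound used in [3]. For adaptive directions it is a standard argument for Lévy's conditional Borel–Cantelli lemma (see [8] for that lemma), which we write out in full.

## III. Random Coordinate Descent

We first record what is needed from the descent step and from the directions, and then prove convergence.

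### A. Taking the Descent Step

RCD starts from any $\mathbf{w}^{(1)}$. In epoch $t$ it draws a direction $\mathbf{d}^{(t)}$ and takes $\mathbf{w}^{(t+1)}$ to be a minimizer of $E$ on $\{\mathbf{w}^{(t)}+\alpha\mathbf{d}^{(t)}:\alpha\in\mathbb{R}\}$. Ties may be broken by any measurable rule, and nonzero iterates may be normalized. We use only that

$$E(\mathbf{w}^{(t+1)})\le E(\mathbf{w}^{(t)}+\alpha\mathbf{d}^{(t)})\quad\text{for all }\alpha\ge 0. \tag{2}$$

### B. Drawing the Directions

Following [2], we normalize the directions to lie in $S\cup\{\mathbf{0}\}$. Let $p_t(A)$ be the probability with which epoch $t$ draws its direction from $A$. For independent directions, this is the number $\Pr[\mathbf{d}^{(t)}\in A]$. For adaptive directions, it is the conditional probability given the history before the draw, which includes all earlier directions.

*Definition 1 ([2]):* The directions are *sufficiently random* if every measurable $A\subseteq S$ of positive measure satisfies

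$$\prod_{t=1}^\infty\bigl(1-p_t(A)\bigr)=0$$

(almost surely, in the adaptive case).

The notation of [2] does not display the conditioning. Section IV-B shows that it cannot be dropped for dependent directions.

### C. Convergence of RCD

*Theorem 1 (Li and Lin):* If the directions are sufficiently random, then

$$\lim_{t\to\infty}\Pr\bigl[\mathbf{w}^{(t)}\text{ minimizes }E\bigr]=1.$$

*Proof:* Fix a minimizer $\mathbf{w}^*$, let $I=\{i:\rho_i(\mathbf{w}^*)>0\}$, and put

$$A=\{\mathbf{d}\in S:\ \rho_i(\mathbf{d})>0\text{ for all }i\in I\}.$$

This set is open in $S$ and contains $\mathbf{w}^*/\|\mathbf{w}^*\|$ (or is all of $S$, if $I$ is empty), so it has positive measure.

If $\mathbf{d}^{(t)}\in A$, then for large $\alpha$,

$$\rho_i(\mathbf{w}^{(t)}+\alpha\mathbf{d}^{(t)})=\rho_i(\mathbf{w}^{(t)})+\alpha\rho_i(\mathbf{d}^{(t)})>0\quad\text{for all }i\in I. \tag{3}$$

Thus $\mathbf{w}^{(t)}+\alpha\mathbf{d}^{(t)}$ errs only where $\mathbf{w}^*$ does. By (2), $\mathbf{w}^{(t+1)}$ is a minimizer, and by (2) with $\alpha=0$, so is every later iterate. Writing $M_T$ for the event that the first $T$ directions all miss $A$, we obtain

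$$\Pr\bigl[\mathbf{w}^{(T+1)}\text{ does not minimize }E\bigr]\le\Pr[M_T]. \tag{4}$$

For independent directions, $\Pr[M_T]=\prod_{t=1}^T(1-p_t(A))\to 0$, and we are done.

For adaptive directions, only the last sentence changes. Let $M=\bigcap_T M_T$. Since $M_{t-1}$ contains $M$ and is determined before the $t$-th draw,

$$\mathbb{E}\Bigl[\mathbf{1}_M\sum_{t\ge1}p_t(A)\Bigr]\le\sum_{t\ge1}\mathbb{E}\bigl[\mathbf{1}_{M_{t-1}}p_t(A)\bigr]=\sum_{t\ge1}\Pr[M_{t-1}\setminus M_t]\le 1.$$

So $\sum_t p_t(A)<\infty$ almost surely on $M$. Also every $p_t(A)<1$ almost surely on $M$, because missing $A$ when $p_t(A)=1$ has probability zero. These two facts make $\prod_t(1-p_t(A))$ positive almost surely on $M$. Definition 1 then forces $\Pr[M]=0$, that is, $\Pr[M_T]\to0$. ∎

The proof also shows that, almost surely, RCD reaches a minimizer after finitely many epochs and remains optimal afterwards.

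For RCD-plain [2], the directions are independent and identically distributed. Suppose that, before normalization, they have a positive density near the origin, as a nondegenerate Gaussian vector or a uniform vector in $[-1,1]^{m+1}$ does. Then $p=\Pr[\mathbf{d}^{(1)}\in A]>0$, and (4) bounds the failure probability by $(1-p)^T$. RCD-bias inserts deterministic steps along the bias coordinate, and satisfies the same bound with the number of random epochs as the exponent. The value of $p$ depends on the data and can be very small, so this is not a polynomial-time guarantee.

## IV. Comparisons

### A. Comparisons of Proof Steps

Table I sets the two proofs side by side, with the steps of the earlier one made explicit.

TABLE I
STEPS IN THE TWO PROOFS OF THEOREM 1

| through the global search theorem [2], [3] | Section III-C |
|---|---|
| transfer the general theorem to the sphere and check its measurability hypotheses | not needed |
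| prove $E(\mathbf{w}^{(t+1)})\le E(\mathbf{d}^{(t)})$ for every direction | replaced by (3), for one fixed set $I$ |
| prove $\operatorname{ess\,inf}E=\min E$ | no essential infimum; $A$ is open by its definition |
| take $\varepsilon$ below the gap between the two smallest values of $E$ | not needed |
| use monotonicity and bound the probability of always missing a set | retained, in (4) and the lines after it |

The second and third rows need arguments that are not written out in [2]. For the second, $\mathbf{d}^{(t)}$ is generally not on the searched line, even up to scale. It is only a limit of rescaled points of that line, and $E$ is discontinuous.

The third row does not follow from the conditions listed in [2], even for a bounded loss with discrete values. To see this, let $f$ equal $0$ at one point of $S$ and $1$ elsewhere. Start at another point, sample uniformly and independently, and keep the best point seen. All the listed conditions hold, yet the minimizer is almost surely never found.

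Both steps can be justified for the loss (1), because correct classification is given by strict inequalities. The direct proof uses those inequalities to define $A$. Once this is done, the general theorem, the essential infimum, and $\varepsilon$ are no longer needed.

### B. Comparisons of Hypotheses

The proof applies Definition 1 to a single open set, and randomness serves only to reach that set. Hence (2) and (3) also show that *any sequence of directions that is dense in $S$ reaches a minimizer in finitely many epochs*. This includes deterministic sequences. For $m\ge1$ these are never sufficiently random, since they miss the complement of a countable set.

Finally, our reading of Definition 1 is forced. If one allowed dependent directions but used their unconditional probabilities, the theorem would be false. Take $m=1$ and the examples

$$(\mathbf{x}_1,y_1)=((1,1),1),\qquad(\mathbf{x}_2,y_2)=((1,-1),-1),$$

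with unit weights. The minimizers form the quarter-plane $w_1>|w_0|$. Start at $\mathbf{w}^{(1)}=\mathbf{0}$, draw $\mathbf{d}$ uniformly from $S$ once, and set $\mathbf{d}^{(t)}=\mathbf{d}$ for all $t$. The unconditional product vanishes for every set of positive measure. However, all iterates lie on the line spanned by $\mathbf{d}$, which meets the quarter-plane with probability only $1/2$.

## V. Conclusion

We have proved the convergence theorem of Li and Lin directly from the linearity of the margins. A direction that increases the margins of all examples classified correctly by one optimal perceptron leads to an optimum from every starting point. Such directions form a nonempty open set, so sufficiently random directions eventually include one. The argument reaches exact minimizers without passing through approximate ones, and applies to independent, adaptive, and dense deterministic directions.
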